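\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}\newcommand{\cT}{\mathcal T}
\newcommand{\bP}{\overline P}\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\bb}{\mathbf b}\newcommand{\bh}{\mathbf h}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\End}{\mathsf{end}}

\title{Minimax Sample Complexity of Divergence-Based Distributionally Robust
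Reinforcement Learning with Exogenous Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust reinforcement learning (DR-RL) is often motivated by systems, such as inventories, whose misspecified component is an external input that does not respond to the controller. S-rectangular models hide the current action from the adversary, but they reveal the state, and through it the past actions. We study the \emph{exogenous} adversary, which perturbs the input process within an $f_k$-divergence ball at every step and observes neither states nor actions. Against it, the S-rectangular optimal policy can forfeit almost all of the achievable value. We determine how many input samples are needed to learn in this model when the system equations are known. Let $H=(1-\gamma)^{-1}$ and $\beta=\max\{k/(k-1),2\}$. For every fixed $k>1$ and radius, and every accuracy $\eps\lesssim H/\sqrt{|\cA|}$, the minimax sample complexity of both value estimation and policy learning is
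\[
\widetilde\Theta\big(\min\{|\cS|,H\}\,(H^2/\eps)^{\beta}\big).
\]
Neither the number of possible inputs nor a minimum support probability enters. The S-rectangular value can be estimated without the factor $\min\{|\cS|,H\}$. The weaker adversary is therefore statistically harder, by a factor that grows linearly in the number of states and saturates at the horizon.
\end{abstract}

\section{Introduction}

A policy trained on one model of its environment is usually deployed under another. DR-RL prepares for this by optimizing against an adversary that perturbs the training model. The resulting policy is useful only if the adversary resembles the shifts that can occur, and an important part of that resemblance is what the adversary is allowed to see.

An SA-rectangular adversary sees the state and the current action. \citet{li2025} point out that this is unrealistic for inventory control, where demand should not react to the order just placed. They take this as the motivation for S-rectangular models, and prove a bound of $\widetilde O(|\cS||\cA|H^4\mathfrak p_\wedge^{-1}\eps^{-2})$ for sets that limit a sum of divergences over actions. Here $H=(1-\gamma)^{-1}$, and $\mathfrak p_\wedge$ is the smallest positive transition probability. They name uncertainty on the underlying noise as a direction for further work.

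Their argument for hiding the current order applies equally to earlier orders. An S-rectangular adversary, however, can read earlier orders from the state. One period of lead time is enough to cancel the benefit of S-rectangularity.

\begin{example}[Inventory with Lead Time]\label{ex:lead}
A shelf holds one unit of one of two perishable products, ordered one period in advance. A sale earns $1$, and a shelf left empty earns a small rent $\iota>0$. Each product is nominally requested with probability $p$. The adversary has enough budget to suppress the demand for one product, but not for both. An S-rectangular adversary looks at the shelf and suppresses the demand for whatever is there. The S-rectangular optimal policy thus never orders, and earns $\iota H$. If demand cannot depend on the shelf, ordering by a fair coin earns a constant multiple of $\gamma H$ under every admissible demand process, however small $\iota$ is.
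\end{example}

We study the adversary that this reasoning calls for. The system is $S_{t+1}=F(S_t,A_t,W_t)$. The adversary knows the policy and may choose any law for $(W_t)$ whose one-step conditional laws lie in a divergence ball around the nominal law. The process may be nonstationary and have long memory, but it is independent of the controller's random choices. We call this adversary \emph{exogenous}. The learner knows $F$ and the rewards, and receives i.i.d.\ samples of the nominal noise.

This problem is not rectangular over $\cS$. Its dynamic program runs on the simplex $\Delta(\cS)$, with decisions in $\Delta(\cS\times\cA)$, so a covering argument would cost a factor $|\cS||\cA|$ in the number of noise samples. We show that the right factor is $\min\{|\cS|,H\}$. Our upper and lower bounds match up to logarithms in $|\cS|$, $|\cA|$, $H$ and $\eps$ simultaneously, for every $f_k$-divergence with $k>1$. For the $\chi^2$-divergence on a large state space the answer is $H^5\eps^{-2}$, whereas $H^4\eps^{-2}$ samples suffice to estimate the S-rectangular value. To our knowledge, no minimax rate was previously known for exogenous adversaries. Table~\ref{tab} gives a comparison.

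\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Type}&\textbf{Ref.}&\textbf{Adversary}&\textbf{Data}&\textbf{Sample complexity}\\
\midrule
Upper&\citet{li2025}&S-rec., on kernels&transitions&$\widetilde O(|\cS||\cA|H^4\mathfrak p_\wedge^{-1}\eps^{-2})$\\
Both&\citet{wang2024}&SA/S-rec., on noise&noise&$\widetilde\Theta(\eps^{-\beta})$, as a rate in $\eps$\\
Upper&Corollary~\ref{cor:rect}&SA/S-rec., on noise&noise&$\widetilde O((H^2/\eps)^\beta)$\\
\midrule
Upper&Theorems~\ref{thm:value}, \ref{thm:policy}&exogenous&noise&$\widetilde O(\min\{|\cS|,H\}(H^2/\eps)^\beta)$\\
Lower&Theorem~\ref{thm:lower}&exogenous&noise&$\widetilde\Omega(\min\{|\cS|,H\}(H^2/\eps)^\beta)$\\
\bottomrule
\end{tabular}
\caption{Bounds for $f_k$-divergence sets, with $\beta=\max\{k/(k-1),2\}$. The first row has a different uncertainty set and data model from the others. The second and third rows concern value estimation.}
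\label{tab}
\end{table}

The upper bound rests on an information constraint. The adversary can put only $O(H)$ nats into the noise over one effective horizon, so it can barely exploit the difference between a randomized policy and a sample of order $H$ of its realizations. This replaces the dimension of the simplex by $H$ in a chaining argument. For the lower bound, we use the hidden state as a secret fingerprint. With $\widetilde O(d)$ states, the controller can hold the adversary to any one of exponentially many words of length $d$, and the learner must prepare for all of them.

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Proofs are in the supplementary materials.

\section{Literature Review}\label{sec:lit}

\textbf{Rectangular DR-RL:} SA-rectangular models go back to \citet{iyengar2005} and \citet{nilim2005}, and S-rectangular models were developed by \citet{wiesemann2013}. Generative-model bounds appear in \citet{yang2022}, \citet{shi2023} and \citet{li2025}, and for the average reward in \citet{lu2026}. The closest statistical work is \citet{wang2024}, whose data model we adopt. They place the ambiguity on the noise and find the minimax rate $n^{-1/\beta}$ for value estimation on continuous state spaces. Both of their adversaries, current-action-aware and current-action-unaware, observe the state.

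\textbf{Exogenous adversaries:} The distinction between oblivious and adaptive adversaries is classical in online algorithms \citep{bendavid1994}. Our control problem is the interaction-free case of robust mean-field control with uncertain common noise. For that problem, \citet{lauriere2025} prove a dynamic programming principle on distributions and a finite-population approximation with dimension-dependent bounds, and \citet{lauriere2026} analyze $Q$-learning under Wasserstein ambiguity. Proposition~\ref{prop:dp} below is a version of their principle, and we do not claim it as new.

\textbf{Techniques:} Sparsifying a mixed strategy by sampling is due to \citet{althofer1994} and \citet{lipton1994}, and its use for covering numbers is Maurey's empirical method. Our policy algorithm extends the monotone and truncated variance-reduced value iterations of \citet{sidford2018} and \citet{jin2024} to a nonlinear backup. It uses truncated means in the style of \citet{catoni2012}. The lower bound borrows Toeplitz hashing \citep{krawczyk1994} and the idea of a small-memory verifier with private coins \citep{dwork1992}. For $k>2$ it also uses an event that the adversary can just barely make certain, a device related to the $\chi^2$ lower bound of \citet{shi2023}.

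\section{Learning Robust MDPs with Exogenous Adversaries}\label{sec:model}

\subsection{Controlled Systems and Divergence Balls}

The state, action and noise spaces $\cS,\cA,\cW$ are finite. No upper bound will depend on $|\cW|$. The dynamics $F:\cS\times\cA\times\cW\to\cS$, the reward $R:\cS\times\cA\times\cW\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. A policy chooses $A_t$ from $(S_{0:t},A_{0:t-1},W_{0:t-1})$ and a private random seed.

Fix $k\in(1,\infty)$ and $\rho>0$, let $f_k(t)=(t^k-kt+k-1)/(k(k-1))$, and put
\[
q=\frac{k}{k-1},\qquad \beta=\max\{q,2\},\qquad c=(1+k(k-1)\rho)^{1/k},\qquad \kappa=q\log c .
\]
The $f_k$-divergence ball of radius $\rho$ around $P\in\Delta(\cW)$ is $\cU(P)=\{Q\ll P:\|dQ/dP\|_{L^k(P)}\le c\}$. It contains every $Q$ with $dQ/dP\le c^q$. By the H\"older and Jensen inequalities, each $Q\in\cU(P)$ satisfies
\begin{equation}\label{eq:ball}
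Q(E)\le c\,P(E)^{1/q}\quad\text{for all }E\subseteq\cW,\qquad \mathrm{KL}(Q\|P)\le\kappa .
\end{equation}
Write $P[u]$ for expectation and $\|\cdot\|_P$ for the $L^q(P)$ norm. By \citet[Lemma 1]{duchi2021},
\begin{equation}\label{eq:dual}
\sigma_P(u):=\min_{Q\in\cU(P)}Q[u]=\sup_{\theta\in\mathbb R}\big\{\theta-c\,\|(\theta-u)_+\|_P\big\}.
\end{equation}
If $u$ takes values in $[a,a+b]$, we may restrict $\theta$ to $[a,a+bc/(c-1)]$. Indeed, the objective equals $a$ at $\theta=a$ and is smaller outside this interval.

\subsection{Exogenous Adversaries and Dynamic Programming}

\begin{definition}[Exogenous Adversary]
A law $\Q$ of $(W_t)_{t\ge0}$ is \emph{admissible} for $P$ if every conditional law $\Q(W_t\in\cdot\mid W_{0:t-1})$ belongs to $\cU(P)$. For $\mu\in\Delta(\cS)$, define
\[
V_P^\pi(\mu)=\inf_{\Q\text{ admissible}}E\sum_{t\ge0}\gamma^tR(S_t,A_t,W_t),\qquad V_P(\mu)=\sup_\pi V_P^\pi(\mu),
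\]
where $S_0\sim\mu$, the seed of $\pi$, and $(W_t)\sim\Q$ are independent. We identify a state with its point mass.
\end{definition}

If the adversary observes the state, one obtains the S-rectangular equation of \citet{wang2024},
\begin{equation}\label{eq:srect}
v(s)=\max_{\phi\in\Delta(\cA)}\sigma_P\Big(\sum_a\phi(a)\big[R(s,a,\cdot)+\gamma v(F(s,a,\cdot))\big]\Big).
\end{equation}
Restricting $\phi$ to point masses gives the SA-rectangular equation.

Example~\ref{ex:lead} separates \eqref{eq:srect} from $V_P$ at every radius. Take $p=\min\{1/2,1-c^{-q}\}$. Suppressing one product requires density $1/(1-p)\le c^q$, which is allowed. By \eqref{eq:ball}, a randomly stocked shelf earns at least $\frac12(1-c(1-2p)^{1/q})>0$ per period against an exogenous adversary.

For $x\in\Delta(\cS\times\cA)$, let $r(x,w)=\sum_{s,a}x(s,a)R(s,a,w)$, and let $\Phi(x,w)$ be the law of $F(S,A,w)$ when $(S,A)\sim x$. For a function $v$ on state distributions, put
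\[
u_x^v(w)=r(x,w)+\gamma v(\Phi(x,w)).
\]
A \emph{flow} from $\mu_0$ is a family $x_t(w_{0:t-1})\in\Delta(\cS\times\cA)$ in which $x_t$ has state marginal $\mu_t$, where $\mu_{t+1}=\Phi(x_t,w_t)$. A policy induces a flow, namely the law of $(S_t,A_t)$ with the noise sequence held fixed. Every flow is induced by the policy that plays $a$ in state $s$ with probability $x_t(s,a)/\mu_t(s)$. By independence, the expected return is $E_\Q\sum_t\gamma^tr(x_t,W_t)$.

Let $\Delta_m\subset\Delta(\cS)$ and $\cX_m\subset\Delta(\cS\times\cA)$ consist of the distributions whose entries are multiples of $1/m$. For $m=\infty$ they are the whole simplices. Let $\cX_m(\mu)$ be the members of $\cX_m$ with state marginal $\mu$. For $\mu\in\Delta_m$, let $V_{P,m}(\mu)$ be the optimal robust value over flows that stay in $\cX_m$, so that $V_{P,\infty}=V_P$. A selector $\chi(\mu)\in\cX_m(\mu)$ defines a flow $x_t=\chi(\mu_t)$, and hence a policy $\pi_\chi$.

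\begin{proposition}\label{prop:dp}
For $m\in\mathbb N\cup\{\infty\}$, $V_{P,m}$ is the unique bounded fixed point of the $\gamma$-contraction
\[
\cT_{P,m}v(\mu)=\sup_{x\in\cX_m(\mu)}\sigma_P(u^v_x),\qquad\mu\in\Delta_m .
\]
If $v$ is bounded and $v(\mu)\le\sigma_P(u^v_{\chi(\mu)})$ for all $\mu\in\Delta_m$, then $V_P^{\pi_\chi}\ge v$ on $\Delta_m$.
\end{proposition}

The operator $\cT_{P,m}$ describes an SA-rectangular problem for $m$ replicas of the system that share one noise sequence. The case $m=1$ is the ordinary SA-rectangular model.

\subsection{Noise Samples and the Empirical Bellman Estimator}

The nominal law $\bP$ is unknown. We observe $n$ i.i.d.\ draws from it, with empirical law $P_n$, and write $V^*=V_{\bP}$. The \emph{empirical Bellman estimator} is $\hat V=V_{P_n}$. A policy $\pi$ is $\eps$-optimal at $s$ if $V_{\bP}^\pi(s)\ge V^*(s)-\eps$. When $\pi$ is learned, the adversary in this definition may depend on the training data.

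\section{Sample Complexity Upper Bounds}\label{sec:upper}

In this section, $C$ denotes constants that depend only on $k$. Fix $\eps\in(0,H/4]$ and $\eta\in(0,1)$, and set
\[
D=\min\{|\cS|,1+\kappa H\},\qquad \delta=\frac{\eps}{24cH},\qquad \bar\theta=\frac{2cH}{c-1},\qquad \Lambda=\log\frac{4|\cS||\cA|c^2H^2}{(c-1)\eps\eta}.
\]

\subsection{Value Estimation}

The following notion takes the place of dimension in our analysis.

\begin{definition}
Let $d\ge1$. A family of functions $u_x:\cW\to[0,H]$, indexed by $x\in\Delta(\cS\times\cA)$, is \emph{$d$-samplable} if, for all $x$, $w$, $m\in\mathbb N$ and $t>0$, the empirical law $\hat x$ of $m$ i.i.d.\ draws from $x$ satisfies
\[
\Pr\Big(|u_{\hat x}(w)-u_x(w)|>H(\sqrt d+\sqrt t)/\sqrt m\Big)\le2e^{-t}.
\]
\end{definition}

\begin{proposition}\label{prop:replica}
For every $P\in\Delta(\cW)$:
\begin{itemize}
\item[(a)] $0\le V_P(\mu)-V_{P,m}(\mu)\le H\sqrt{\kappa H/(2m)}$ for all $m\in\mathbb N$ and $\mu\in\Delta_m$;
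\item[(b)] the family $(u_x^{V_P})$ is $D$-samplable.
\end{itemize}
\end{proposition}

By part (a), the number of replicas needed does not grow with $\cS$, $\cA$ or $\cW$. Propositions~\ref{prop:dp} and~\ref{prop:replica} are proved in Appendix~\ref{app:dp}. The next result turns part (b) into uniform control of the dual objective.

\begin{proposition}\label{prop:chain}
Let $(u_x)$ be $d$-samplable and independent of the sample. If
\[
n\ge n_0(d):=\big\lceil C\,d\,\Lambda^{\beta+2}(cH^2/\eps)^\beta\big\rceil,
\]
then with probability at least $1-\eta$,
\[
\sup_x\ \sup_{\theta\le\bar\theta}\ \Big|\|(\theta-u_x)_+\|_{P_n}-\|(\theta-u_x)_+\|_{\bP}\Big|\le\delta .
\]
\end{proposition}

\begin{theorem}\label{thm:value}
If $n\ge n_0(D)$, then with probability at least $1-\eta$,
\[
\sup_{\mu\in\Delta(\cS)}|\hat V(\mu)-V^*(\mu)|\le\eps/3 .
\]
\end{theorem}

\begin{corollary}\label{cor:rect}
If $n\ge n_0(1)$, then with probability at least $1-\eta$ the solutions of \eqref{eq:srect} for $P_n$ and for $\bP$ differ by at most $\eps$ in every state. The same holds for the SA-rectangular equation.
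\end{corollary}

These three results are proved in Appendix~\ref{app:value}.

\subsection{Policy Learning}

The usual analysis of the policy that is greedy for $\hat V$ loses a factor $H$ in accuracy. Leave-one-state-out arguments do not apply, because all states share the same samples. We instead use $\hat V$ to start a value iteration that moves in small steps, and we estimate only the change in the dual objective at each step.

Set $\be=\eps/3$, $\tau=\be/H=8c\delta$, $T=\lceil4H\rceil$, $m=\lceil\kappa H^3/\be^2\rceil$ and $\nu=\min\{k,2\}$. Define
\[
\mathcal G=\delta\mathbb Z\cap[-H,\bar\theta-H],\qquad \mathcal Z=\delta\mathbb Z\cap(0,2\bar\theta],\qquad L=\log\big(2|\cX_m||\mathcal G||\mathcal Z|/\eta\big).
\]
Let $N$ be the least multiple of $T$ with $N\ge L(2^{q+5}qcT)^\beta$, and let $\lambda=(L/N)^{1/\nu}$.

\begin{definition}[Truncated Replica Iteration]\label{def:alg}
Compute $\hat V$ from $n_0(D)$ samples and set $v_0=\hat V-5\be$ on $\Delta_m$. From fresh, disjoint batches, form an empirical law $P^{(0)}$ of $n_0(D)$ samples and empirical laws $P^{(1)},\dots,P^{(T-1)}$ of $N/T$ samples each. Start from any selector $\chi$. For $t=0,\dots,T-1$:
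\begin{enumerate}
\item For each $x\in\cX_m$ and $\theta\in\mathcal G$, let $h_t=(\theta+t\tau-u_x^{v_t})_+$ and
\[
M_t(z)=P^{(0)}[h_0^q]+\sum_{i=1}^tP^{(i)}\Big[(h_i^q-h_{i-1}^q)\wedge\frac{q\tau z^{q-1}}{\lambda}\Big].
\]
Let $\hat Z_t(x,\theta)$ be the least $z\in\mathcal Z$ with $M_t(z)\le z^q$, or $2\bar\theta$ if there is none.
\item Put $\hat\sigma_t(x)=\max_{\theta\in\mathcal G}\{\theta+t\tau-c\hat Z_t(x,\theta)\}-\tau/2$.
\item For each $\mu\in\Delta_m$, let $v_{t+1}(\mu)$ be the projection of $\max_{x\in\cX_m(\mu)}\hat\sigma_t(x)$ onto $[v_t(\mu),v_t(\mu)+\tau]$. If $v_{t+1}(\mu)>v_t(\mu)$, reset $\chi(\mu)$ to a maximizer.
\end{enumerate}
Return $\hat\pi=\pi_\chi$.
\end{definition}

The drift $t\tau$ in the dual variable makes $h_t$ nondecreasing in $t$. All earlier sampling errors are then controlled by the current norm $\|h_t\|_{\bP}$. This matters because the $q$-th root is not Lipschitz at zero.

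\begin{theorem}\label{thm:policy}
With probability at least $1-3\eta$, $\hat\pi$ is $\eps$-optimal at every initial state. The procedure uses at most $2n_0(D)+N$ samples, where
\[
N\le C\Lambda(cH)^\beta\min\big\{|\cS||\cA|,\ (1+\kappa H)H^2/\eps^2\big\}.
\]
In particular, the total is at most $Cn_0(D)$ if $|\cS|\ge1+\kappa H$ or $\eps\le H/\sqrt{|\cA|}$.
\end{theorem}

The proof is in Appendix~\ref{app:policy}.

\begin{remark}
Both estimators are statistical constructions. They solve dynamic programs over distributions, and we make no claim that they run in polynomial time.
\end{remark}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

No algorithm can avoid the factor $\min\{|\cS|,H\}$, even with two actions and one known initial state.

\begin{theorem}\label{thm:lower}
For every $k>1$ and $\rho>0$ there is $c_0>0$ with the following property. Suppose $M:=\min\{|\cS|,H\}\ge1/c_0$, $|\cA|\ge2$ and $\eps\le c_0H$. Then there are $\cW$, $F$, $R$ and a state $s_0$ such that each of the tasks
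\begin{itemize}
\item[(i)] estimating $V^*(s_0)$ to within $\eps$,
\item[(ii)] returning a policy that is $\eps$-optimal at $s_0$,
\end{itemize}
if performed with probability at least $2/3$ for every $\bP$, requires
\[
n\ge c_0\,\frac{M}{\log^2M}\Big(\frac{H^2}{\eps}\Big)^{\beta}
\]
samples. For $k\le2$, the factor $\log^2M$ can be dropped.
\end{theorem}

In the hard instances, built in Appendix~\ref{app:lower}, the adversary first writes a word of length $\widetilde\Theta(M)$ into the noise. The system stores a constant-size fingerprint of the word under a secret hash function. The return then depends on the nominal probability of an event indexed by the word. A state-observing adversary could forge the fingerprint, but an exogenous one cannot. The learner must therefore detect a small bias in any one of exponentially many events.

\begin{corollary}\label{cor:main}
Fix $k$ and $\rho$, and assume the conditions of Theorem~\ref{thm:lower}. The minimax sample complexity of value estimation against an exogenous adversary is
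\[
\widetilde\Theta\big(\min\{|\cS|,H\}\,(H^2/\eps)^\beta\big),
\]
where $\widetilde\Theta$ hides logarithms of $|\cS|$, $|\cA|$, $H$ and $1/\eps$. The same holds for policy learning if $|\cS|\ge H$ or $\eps\le H/\sqrt{|\cA|}$.
\end{corollary}

This follows by combining Theorems~\ref{thm:value}, \ref{thm:policy} and~\ref{thm:lower}.

\section{Conclusion and Future Work}

We have determined, up to logarithms, the sample complexity of divergence-based DR-RL when the distribution shift is exogenous. Hiding the state from the adversary can raise the robust value by order $H$, and it multiplies the data requirement by $\min\{|\cS|,H\}$. Several questions remain. Our lower bound treats the radius as fixed, so the sharp dependence on a vanishing radius is open. So is the case of an adversary that sees a delayed or noisy signal of the state. It would also be useful to identify systems, such as inventories with short lead times, whose replica problem can be solved efficiently.

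\appendix
\section*{Supplementary Materials}

\section{Proofs of the Structural Results}\label{app:dp}

\subsection{Proof of Proposition~\ref{prop:dp}}

The map $\sigma_P$ is monotone and commutes with adding constants. Hence $\cT_{P,m}$ is a $\gamma$-contraction on bounded functions. For a bounded $v$ and a flow in $\cX_m$, put $Y_t=\sum_{i<t}\gamma^ir(x_i,W_i)+\gamma^tv(\mu_t)$.

Suppose $v(\mu)\le\sigma_P(u^v_{\chi(\mu)})+a$ for all $\mu$, and follow $\chi$. Then $Y_t+a\sum_{i<t}\gamma^i$ is a bounded submartingale under every admissible $\Q$, so $V_P^{\pi_\chi}\ge v-aH$. Taking $a=0$ gives the last claim. Taking $v$ to be the fixed point and letting $a\downarrow0$ gives $V_{P,m}\ge v$.

Conversely, let $v$ be the fixed point and fix any flow in $\cX_m$. Since $x_t$ is a function of $w_{0:t-1}$, the adversary may use a minimizer of $Q[u^v_{x_t}]$ as its conditional law. Then $Y_t$ is a supermartingale, so $V_{P,m}\le v$. \qed

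\subsection{Proof of Proposition~\ref{prop:replica}}

Fix $\mu$ and a policy $\pi$ with flow $(x_t)$. Take $m$ independent initial states whose laws average to $\mu$, and let $\hat\mu$ be their empirical law. Run $\pi$ from each of them, with independent seeds and a common noise sequence. Given the initial states and seeds, the empirical state-action laws $\hat x_t(w_{0:t-1})$ form a flow in $\cX_m$ from $\hat\mu$. Put $Z_t=r(x_t,w_t)-r(\hat x_t,w_t)$. Then
\[
V_{P,m}(\hat\mu)\ge V_P^\pi(\mu)-\sum_t\gamma^t\sup_\Q E_\Q Z_t .
\]
Let $E$ denote expectation over the initial states and seeds. For fixed $w_{0:t}$ we have $EZ_t=0$, and Hoeffding's lemma gives $Ee^{aZ_t}\le e^{a^2/(8m)}$ for $a>0$. By \eqref{eq:ball}, the chain rule for KL divergence and the Donsker--Varadhan inequality,
\[
a\sup_\Q E_\Q Z_t\le\kappa(t+1)+\log P^{\otimes(t+1)}[e^{aZ_t}].
\]
Apply $E$, use Jensen's inequality, and optimize over $a$. This gives $E\sup_\Q E_\Q Z_t\le\sqrt{\kappa(t+1)/(2m)}$. By Cauchy--Schwarz, $\sum_t\gamma^t\sqrt{t+1}\le H^{3/2}$. Since $\pi$ was arbitrary,
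\begin{equation}\label{eq:rep}
EV_{P,m}(\hat\mu)\ge V_P(\mu)-H\sqrt{\kappa H/(2m)}.
\end{equation}
If $\mu\in\Delta_m$, we can use deterministic initial states with $\hat\mu=\mu$. This proves (a).

For (b) we use two properties of $V_P$. It is concave, because mixtures of flows are flows and the return is linear in the flow. It is also $H$-Lipschitz in total variation, because for fixed $(\pi,\Q)$ the return is linear in $\mu$ with coefficients in $[0,H]$.

Let $\hat\mu$ be the empirical law of $m$ i.i.d.\ draws from $\mu$. Concavity, \eqref{eq:rep}, and the bound $E\|\hat\mu-\mu\|_{\rm TV}\le\sqrt{|\cS|/m}$ give
\[
0\le V_P(\mu)-EV_P(\hat\mu)\le H\sqrt{D/m}.
\]
Now $\Phi(\hat x,w)$ is the empirical law of $m$ i.i.d.\ draws from $\Phi(x,w)$, and $r$ is linear in $x$. So $Eu^{V_P}_{\hat x}(w)$ is within $H\sqrt{D/m}$ of $u^{V_P}_x(w)$. Changing one draw changes $u^{V_P}_{\hat x}(w)$ by at most $(1+\gamma H)/m=H/m$. McDiarmid's inequality completes the proof. \qed

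\section{Proofs of the Value Estimation Bounds}\label{app:value}

Recall that $\nu=\min\{k,2\}$, so that $1/\nu+1/\beta=1$.

\begin{lemma}\label{lem:trunc}
Let $W_1,\dots,W_N$ be i.i.d.\ with law $P$ and empirical law $P_N$. Let $X_i:\cW\to[0,\infty)$ be determined by $W_1,\dots,W_{i-1}$. Fix $L>0$ and put $\lambda=(L/N)^{1/\nu}$. With probability at least $1-2e^{-L}$, for all $N'\le N$,
\begin{equation}\label{eq:trunc}
\frac1N\Big|\sum_{i\le N'}\big(X_i(W_i)\wedge\lambda^{-1}-P[X_i]\big)\Big|\le\Big(\frac LN\Big)^{1/\beta}\Big(1+\max_{i\le N'}P[X_i^\nu]\Big).
\end{equation}
If every $X_i$ equals $X$, then on the same event
\begin{equation}\label{eq:self}
|(P_N-P)[X]|\le(L/N)^{1/\beta}\big(1+P[X^\nu]+P_N[X^\nu]\big).
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$ we have $e^{\pm(y\wedge1)}\le1\pm y+y^\nu$. For $y\le1$ this follows from $e^{\pm y}\le1\pm y+y^2$. For $y\ge1$ the right sides are at least $3$ and $1$, respectively. Taking $y=\lambda X_i(W_i)$ shows that
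\[
\exp\sum_{i\le N'}\Big(\pm\lambda\big(X_i(W_i)\wedge\lambda^{-1}-P[X_i]\big)-\lambda^\nu P[X_i^\nu]\Big)
\]
are supermartingales. Ville's inequality gives \eqref{eq:trunc}, since $\lambda^{\nu-1}=L/(N\lambda)=(L/N)^{1/\beta}$. Then \eqref{eq:self} follows from $0\le X-X\wedge\lambda^{-1}\le\lambda^{\nu-1}X^\nu$.
\end{proof}

We apply the lemma to monotone increments. Suppose $0\le h\le h'\le h+a$ and $z>0$. Convexity and the identity $(q-1)k=q$ give
\begin{equation}\label{eq:incr}
0\le X:=\frac{(h')^q-h^q}{qaz^{q-1}}\le\Big(\frac{h'}z\Big)^{q-1},\qquad X^\nu\le1+X^k\le1+\Big(\frac{h'}z\Big)^q .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:chain}}

Let $a_j=2^{-j}H$, and let $J$ be the least integer with $a_J\le\delta/10$. Define $t$ by $4Je^{-t}=2^{-qJ}$, and put $m_j=\lceil4^j(\sqrt d+\sqrt t)^2\rceil$. Then $J,t\le C\Lambda$ and $m_j\le C4^jd\Lambda$.

\textbf{Step 1: Monotone chains.} To each tuple $(x_1,\dots,x_J)\in\prod_j\cX_{m_j}$ attach functions $g_0,\dots,g_J$ on $\cW$. Set $g_0=H$, and let $g_j$ be the pointwise projection of $u_{x_j}+a_j$ onto $[g_{j-1}-4a_j,\,g_{j-1}]$. Then
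\[
0\le g_j\le g_{j-1}\le H,\qquad g_{j-1}-g_j\le4a_j .
\]
The pair $(g_{j-1},g_j)$ depends only on $x_1,\dots,x_j$. Since $|\cX_m|\le(|\cS||\cA|)^m$, there are at most $\exp(C4^jd\Lambda^2)$ such pairs. This collection does not depend on the sample.

\textbf{Step 2: Every $u_x$ is close to a chain.} Fix the sample and $x$. Let $x_j$ be the empirical law of $m_j$ auxiliary draws from $x$, and put
\[
\mathcal B=\{w:|u_{x_j}(w)-u_x(w)|>a_j\text{ for some }j\}.
\]
By samplability, the expectation of $(\bP+P_n)(\mathcal B)$ is at most $4Je^{-t}=2^{-qJ}$. Fix a tuple for which $(\bP+P_n)(\mathcal B)\le2^{-qJ}$.

Off $\mathcal B$, we have $u_x\le g_j\le u_x+2a_j$ for all $j$. This is true for $j=0$. If it holds for $j-1$, then $g_{j-1}-4a_j\le u_x\le u_{x_j}+a_j$. Thus $g_j=\min\{g_{j-1},u_{x_j}+a_j\}$, which lies in the claimed interval. It follows that $\|g_J-u_x\|\le2a_J+2^{-J}H=3a_J$ in both $L^q(\bP)$ and $L^q(P_n)$.

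\textbf{Step 3: Concentration along chains.} Let $\theta\in[0,\bar\theta]$ and $z\in(0,2\bar\theta]$ be multiples of $a_J$. Put $h_j=(\theta-g_j)_+$ and $X_j=(h_j^q-h_{j-1}^q)/(4qa_jz^{q-1})$. Apply \eqref{eq:self} to $X_j$ with $L=L_j=C4^jd\Lambda^2$. By a union bound, with probability at least $1-\eta$ it holds for all chains and all $j,\theta,z$.

On this event, fix a chain and $\theta$, and let $Z=\max\{\|h_J\|_{\bP},\|h_J\|_{P_n}\}\le\bar\theta$. If $Z\le a_J$, the two norms differ by at most $\delta/10$. Otherwise choose $z\in[Z,2Z]$. By \eqref{eq:incr} and $h_j\le h_J$, both moments in \eqref{eq:self} are at most $2$. Since $h_0$ is constant and $4^{j/\beta}\le2^j$,
\[
|(P_n-\bP)[h_J^q]|\le20qz^{q-1}\sum_{j=1}^Ja_j(L_j/n)^{1/\beta}\le CZ^{q-1}JH(d\Lambda^2/n)^{1/\beta}.
\]
For $a,b\ge0$ we have $|a-b|\max\{a,b\}^{q-1}\le|a^q-b^q|$. So the two norms differ by at most $CJH(d\Lambda^2/n)^{1/\beta}$, which is at most $\delta/10$ when $n\ge n_0(d)$.

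Finally, consider any $x$ and $\theta\in[0,\bar\theta]$. Rounding $\theta$ down to the grid and replacing $u_x$ by $g_J$ changes each norm by at most $4a_J$. The total error is at most $8a_J+\delta/10\le\delta$. For $\theta<0$, both norms vanish. \qed

\subsection{Proofs of Theorem~\ref{thm:value} and Corollary~\ref{cor:rect}}

Apply Proposition~\ref{prop:chain} to the family $(u_x^{V^*})$, which is $D$-samplable. By contraction and \eqref{eq:dual},
\[
\|\hat V-V^*\|_\infty\le H\|\cT_{P_n,\infty}V^*-\cT_{\bP,\infty}V^*\|_\infty\le Hc\delta\le\eps/3 .
\]
For the corollary, let $v$ solve the relevant equation for $\bP$, and put
\[
u_x(w)=\sum_{s,a}x(s,a)\big[R(s,a,w)+\gamma v(F(s,a,w))\big].
\]
This family is linear in $x$, so it is $1$-samplable by Hoeffding's inequality. It contains every function to which $\sigma_P$ is applied in \eqref{eq:srect}. The same contraction argument applies. \qed

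\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

\textbf{Step 1: The good event.} Since $0\le v_t-v_{t-1}\le\tau$, we have $0\le h_t-h_{t-1}\le\tau$. Since $T\tau\le5\be$ and $\be\le H/12$, the function $u_x^{v_t}-t\tau$ takes values in $[-10\be,H]\subset[-H+\delta,H]$. Hence $h_t\le\bar\theta$. For the same reason, \eqref{eq:dual} for this function has a maximizer that can be rounded down to $\mathcal G$.

Put $I_t=\bP[h_t^q-h_0^q]\ge0$ and $\delta'=2^{-q-2}\delta$. Each of the following holds with probability at least $1-\eta$:
\begin{itemize}
\item[(E1)] $\|\hat V-V^*\|_\infty\le\be$.
\item[(E2)] $\big|\|h_0\|_{P^{(0)}}-\|h_0\|_{\bP}\big|\le\delta$ for all $x,\theta$.
\item[(E3)] $\big|M_t(z)-P^{(0)}[h_0^q]-I_t\big|\le\delta'\big(2z^{q-1}+\|h_t\|_{\bP}^q/z\big)$ for all $x,\theta,z,t$.
\end{itemize}
Event (E1) is Theorem~\ref{thm:value}. For (E2), note that $h_0=(\theta+5\gamma\be-u_x^{\hat V})_+$ and $\theta+5\gamma\be\le\bar\theta$. Proposition~\ref{prop:replica}(b) applies to $\hat V$, which is independent of $P^{(0)}$, so Proposition~\ref{prop:chain} gives the claim.

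For (E3), note that $v_i$ is determined before batch $i$ is used. On batch $i$, apply \eqref{eq:trunc} with $X=(h_i^q-h_{i-1}^q)/(q\tau z^{q-1})$. For $i\le t$, \eqref{eq:incr} and $h_i\le h_t$ give $\bP[X^\nu]\le1+\|h_t\|_{\bP}^q/z^q$. The choice of $N$ gives $q\tau T(L/N)^{1/\beta}\le\delta'$. A union bound over $(x,\theta,z)$ yields (E3).

We work on the intersection of the three events.

\textbf{Step 2: Accuracy of the backups.} Fix $x,\theta,t$. Let $Z=\|h_t\|_{\bP}$ and $Y=(P^{(0)}[h_0^q]+I_t)^{1/q}$. By (E2) and the triangle inequality for the $q$-norm on $\mathbb R^2$, we have $|Y-Z|\le\delta$.

If $z\ge Y+\delta$, then $z\ge Z$, and (E3) gives
\[
M_t(z)\le Y^q+3\delta'z^{q-1}\le z^{q-1}(Y+\delta)\le z^q .
\]
If $\delta\le z\le Y-\delta$, then $Z\le2Y$. The error in (E3) is then at most $\delta'(2+2^q)Y^q/z<\delta Y^q/(2z)$. On the other hand,
\[
Y^q-z^q\ge Y^q\Big(1-\frac zY\Big)\ge\frac{\delta Y^q}{z+\delta}\ge\frac{\delta Y^q}{2z},
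\]
so $M_t(z)>z^q$. Therefore $|\hat Z_t-Y|\le2\delta$ and $|\hat Z_t-Z|\le3\delta$.

Rounding $\theta$ down lowers the dual objective by at most $\delta$. Since $\delta+3c\delta\le\tau/2$, we obtain
\begin{equation}\label{eq:backup}
\sigma_{\bP}(u_x^{v_t})-\tau\le\hat\sigma_t(x)\le\sigma_{\bP}(u_x^{v_t})\qquad\text{for all }x\in\cX_m,\ t<T .
\end{equation}

\textbf{Step 3: Convergence.} Write $V_m=V_{\bP,m}$. Proposition~\ref{prop:replica}(a) gives $V^*-\be\le V_m\le V^*$. With (E1), this gives
\[
V_m-6\be\le v_0\le V_m-3\be .
\]
Suppose $v_t\ge V_m-b$ with $b\ge2\be$. Then $(1-\gamma)b\ge2\tau$, and \eqref{eq:backup} yields
\[
v_{t+1}\ge\min\{v_t+\tau,\ \cT_{\bP,m}v_t-\tau\}\ge V_m-b+\tau .
\]
The iterates are nondecreasing and $T\tau\ge4\be$, so $v_T\ge V_m-2\be$.

\textbf{Step 4: The policy.} By Step 3, $v_T(\mu)>v_0(\mu)$ for every $\mu\in\Delta_m$. Let $t$ be the last step at which the value at $\mu$ increased. Then
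\[
v_T(\mu)=v_{t+1}(\mu)\le\hat\sigma_t(\chi(\mu))\le\sigma_{\bP}(u^{v_t}_{\chi(\mu)})\le\sigma_{\bP}(u^{v_T}_{\chi(\mu)}).
\]
Proposition~\ref{prop:dp} gives $V_{\bP}^{\hat\pi}\ge v_T\ge V^*-\eps$ on $\Delta_m$, which contains all point masses.

It remains to count samples. We have $|\cX_m|\le\min\{(|\cS||\cA|)^m,(m+1)^{|\cS||\cA|}\}$, so $L\le C\Lambda\min\{m,|\cS||\cA|\}$. Also $m\le9(1+\kappa H)H^2/\eps^2$. This proves the bound on $N$. Under either of the two final conditions, $\min\{m,|\cS||\cA|\}\le9D(H/\eps)^\beta$, and so $N\le Cn_0(D)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Auxiliary notation in this appendix is local, and constants depend only on $(k,\rho)$. Put $\alpha=c^{-q}$. Let $K\ge\max\{25,1/\alpha\}$ be a sufficiently large constant prime, and let $\F$ be the field with $K$ elements. Let $d$ and $\ell$ be powers of two, chosen later. We use two actions. Further actions duplicate one of them, and further states are unreachable.

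\subsection{The Noise Laws}

Given parameters $\omega\ge(1-\alpha)/(2K)$, $p>0$ and $\vartheta\in(0,1]$, the alphabet $\cW$ consists of:
\begin{itemize}
\item a \emph{blank}, of mass $\alpha-\omega$;
\item $K+1$ \emph{commands}, namely the digits in $\F$ and the symbol $\End$, of mass $\omega$ each;
\item \emph{probes} $(\bl,\xi_0,\xi_1,\dots,\xi_d)\in(\F^\ell\setminus\{0\})\times\F^{d+1}$, of total mass $p$;
\item a filler symbol, of mass $1-\alpha-K\omega-p$.
\end{itemize}
A probe is \emph{consistent} with $\bb\in\F^d$ if $\xi_0=\sum_{t=1}^db_t\xi_t$. Under $P_\circ$, probes are uniform. Under $P_\bb$, a probe is uniform among those consistent with $\bb$ with probability $\vartheta$, and is uniform among all probes otherwise.

\begin{lemma}\label{lem:test}
Suppose that, for every $\bb$, we have $|V_{P_\circ}(s_0)-V_{P_\bb}(s_0)|>2\eps$ and no policy is $\eps$-optimal at $s_0$ for both laws. Then both tasks require $n>d/(Kp\vartheta^2)$.
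\end{lemma}

\begin{proof}
Let $G_\bb=dP_\bb/dP_\circ$. It equals $1+\vartheta(K\mathbf 1\{\text{consistent with }\bb\}-1)$ on probes, and $1$ elsewhere. For a uniform probe, the consistency events have probability $1/K$ and are pairwise independent. Hence $P_\circ[G_\bb G_{\bb'}]=1+p\vartheta^2(K-1)\mathbf 1\{\bb=\bb'\}$. If $n\le d/(Kp\vartheta^2)$, then
\[
\chi^2\Big(K^{-d}\sum_\bb P_\bb^{\otimes n}\,\Big\|\,P_\circ^{\otimes n}\Big)\le K^{-d}e^{nKp\vartheta^2}\le(e/K)^d\le1/9 .
\]
So the total variation distance is at most $1/6$. But the output of a successful algorithm is correct for $P_\circ$ with probability at least $2/3$ under $P_\circ$, and with probability at most $1/3$ under each $P_\bb$. This is a contradiction.
\end{proof}

The adversary can \emph{send} any command. It conditions on the set consisting of that command and the blank, until the command appears. This set has mass $\alpha$, so the conditional law is admissible. The law is the same under $P_\circ$ and every $P_\bb$, and sending takes at most $1/\omega$ steps in expectation.

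\subsection{A Verifier with Few States}

\begin{lemma}\label{lem:hash}
Let $B$ be the least power of two above $9K\log K$. For every $d$, there is an array $(g_{i,j})_{i\in[B],j\in\mathbb Z}$ over $\F$ with the following property. For each $L\in\{0,\dots,2d\}$ and each nonzero $v\in\F^{2d}$, at most a fraction $2/K$ of the pairs $(i,j)\in[B]\times[d]$ satisfy $\sum_{t=1}^{2d}g_{i,j+L-t}v_t=0$.
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly. Let $t_0$ be the first index with $v_{t_0}\ne0$. The sum for $(i,j)$ involves $g_{i,j+L-t_0}$, which occurs in no sum with smaller $j$. The $Bd$ sums are therefore independent and uniform. By Chernoff's bound, the property fails for a given $(L,v)$ with probability at most $e^{-Bd/(3K)}<K^{-3d}$. There are at most $K^{3d}$ pairs $(L,v)$.
\end{proof}

Fix such an array. Applying the lemma again, with $\ell$ in place of $d$ and with $L=0$, gives a list $\mathcal H$ of $B\ell$ vectors in $\F^\ell$ such that each nonzero vector is orthogonal to at most a fraction $2/K$ of the list. A \emph{label} is a triple $(i,j_0,\bh)\in[B]\times[d]\times\mathcal H$.

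Starting from $s_0$, the controller spells out a label with a fixed number of binary actions, during which the noise is ignored. The system then stores $i$ and $\bh$, a pointer $j$ that starts at $j_0$, and registers $y_1,y_2,y_3\in\F$ that start at zero. It runs through three phases, ignoring any symbol for which no rule is given.
\begin{description}
\item[Write.] On a digit $a$, add $g_{i,j}a$ to $y_1$, then increase $j$ by one. On $\End$, move to the absorbing state \emph{insured} if the current action is the first action, and to Wait otherwise.
\item[Wait.] On a probe, add $\langle\bh,\bl\rangle\sum_{t=1}^dg_{i,j-t}\xi_t$ to $y_2$, and add $\langle\bh,\bl\rangle\xi_0$ to $y_3$. The symbol that ends this phase is specified below.
\item[Read.] Parse digits into blocks $(b',\mathbf z')\in\F\times\F^\ell$. After each complete block, decrease $j$ by one. Then subtract $g_{i,j}b'$ from $y_1$, subtract $g_{i,j}\langle\bh,\mathbf z'\rangle$ from $y_2$, and subtract $b'\langle\bh,\mathbf z'\rangle$ from $y_3$. On $\End$, \emph{accept} if $y_1=y_2=y_3=0$, and otherwise move to the absorbing state \emph{free}.
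\end{description}
The system also moves to free whenever $j$ leaves $[2d]$.

To parse a block, it suffices to store the position in the block, the digit $b'$, and a partial sum of $\langle\bh,\mathbf z'\rangle$. The value $j_0$ is not stored. The number of states is therefore $O(d\ell^2)$.

For a fixed noise sequence, all labels that have not been absorbed are in the same phase. Let $b_t$ be the $t$-th last digit written, padded with zeros, and call $\bb=(b_1,\dots,b_d)$ the written word. Summing over the probes of the Wait phase, define
\[
\mathbf z_t=\sum\xi_t\bl\quad(0\le t\le d),\qquad \mathbf Y=\mathbf z_0-\sum_{t=1}^db_t\mathbf z_t\in\F^\ell .
\]
A probe changes $\mathbf Y$ if and only if it is inconsistent with $\bb$.

\begin{lemma}\label{lem:verify}
Suppose the controller does not insure.
\begin{itemize}
\item[(a)] If exactly $d$ digits are written and $\mathbf Y=0$, then the blocks $(b_t,\mathbf z_t)$ for $t=1,\dots,d$, followed by $\End$, make every label accept with $j=j_0$.
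\item[(b)] For every noise sequence with $\mathbf Y\ne0$, at most a fraction $4/K$ of the labels accept.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $L$ digits are written and $L'$ blocks $(b'_t,\mathbf z_t')$ are read. If $L>2d$ or $L'>2d$, every label becomes free. Otherwise, pad all sequences with zeros to length $2d$. At the final $\End$, a surviving label has
\[
y_1=\sum_{t\ge1}g_{i,j_0+L-t}(b_t-b_t'),\quad
y_2=\sum_{t\ge1}g_{i,j_0+L-t}\langle\bh,\mathbf z_t-\mathbf z_t'\rangle,\quad
y_3=\Big\langle\bh,\mathbf z_0-\sum_{t\ge1}b_t'\mathbf z_t'\Big\rangle .
\]
In case (a), the pointer stays in $[2d]$ and all three registers vanish.

In case (b), all but a fraction $2/K$ of the vectors $\bh$ satisfy $\langle\bh,\mathbf Y\rangle\ne0$. Fix such an $\bh$. If both $(b_t-b'_t)_t$ and $(\langle\bh,\mathbf z_t-\mathbf z'_t\rangle)_t$ vanish, then $y_3=\langle\bh,\mathbf Y\rangle\neq0$. If one of them is nonzero, Lemma~\ref{lem:hash} shows that $y_1=y_2=0$ for at most a fraction $2/K$ of the pairs $(i,j_0)$.
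\end{proof}

The \emph{honest opening} for $\bb$ is the following adversary behavior. While the label is being spelled, it conditions on $\{\text{blank},\End\}$. It then sends $b_d,\dots,b_1,\End$. Let $T_0$ be the duration of the opening. For a policy $\pi$, put
\[
\phi_0=E\big[\gamma^{T_0};\ \text{insured at }T_0\big],\qquad \phi_1=E\big[\gamma^{T_0};\ \text{not insured at }T_0\big].
\]
These numbers depend on $(\pi,\bb)$, but not on whether the nominal law is $P_\circ$ or $P_\bb$. We will repeatedly use the inequality $E\gamma^T\ge1-ET/H$ for integer-valued $T\ge0$.

\subsection{The Case \texorpdfstring{$k\le2$}{k at most 2}}

Take $\ell=1$. The Wait phase ends with its first probe, and acceptance leads to an absorbing state \emph{trapped}. The reward is $0$ when trapped, $1-16\eps/H$ when insured, and $1$ elsewhere. Call $H$ minus the value the \emph{loss}. Set
\[
\omega=\frac{1-\alpha}{2K},\qquad \zeta=\frac{1024\,\eps}{H^2},\qquad p=\Big(\frac{\zeta}{c-1}\Big)^q,\qquad\vartheta=1 .
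\]
For small $c_0$, all masses are nonnegative, $\zeta\le1/H$ and $\gamma\ge1/2$. Let $d$ be the largest power of two below $c_1M$. The constant $c_1$ is small enough that the states fit in $\cS$, and that the honest opening and the reading in Lemma~\ref{lem:verify}(a) each take at most $H/2$ steps in expectation. In particular, $\phi_0+\phi_1\ge1/2$.

\textbf{Under $P_\circ$.} Consider the policy that picks a uniform label and never insures. By \eqref{eq:ball}, at each step of the Wait phase a probe has conditional probability at most $cp^{1/q}$. A probe consistent with the written word has conditional probability at most $c(p/K)^{1/q}$. The label is independent of the noise, so Lemma~\ref{lem:verify}(b) bounds the loss by
\[
H\sum_t\gamma^t\Big(c(p/K)^{1/q}+\frac4Kcp^{1/q}\Big)\le\frac{5c}{(c-1)K^{1/q}}\,\zeta H^2\le\eps ,
\]
provided $K$ is a large enough constant. So the optimal loss is at most $\eps$. The honest opening shows that any policy has loss at least $16\eps\phi_0$.

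\textbf{Under $P_\bb$.} Always insuring has loss at most $16\eps$. For a lower bound, let the adversary play the honest opening, and then use $(1-\zeta)P_\bb+\zeta P_\bb(\cdot\mid\text{probe})$ until a probe arrives. This law is admissible, because its density has $L^k$ norm at most $1+\zeta p^{-1/q}=c$. The expected discount over the wait is at least $\gamma\zeta/(1-\gamma+\gamma\zeta)\ge\zeta H/4$.

The probe is consistent with $\bb$, so the reading in Lemma~\ref{lem:verify}(a) traps every label. The expected discount over the reading is at least $1/2$. Any policy therefore has loss at least
\[
16\eps\phi_0+\tfrac18\zeta H^2\phi_1=16\eps\phi_0+128\eps\phi_1\ge8\eps .
\]

\textbf{Conclusion.} The optimal values differ by at least $7\eps$. A policy that is $\eps$-optimal for $P_\circ$ has $\phi_0\le1/8$, and hence $\phi_1\ge3/8$. Its loss under $P_\bb$ is then at least $48\eps>17\eps$, so it is not $\eps$-optimal there. Lemma~\ref{lem:test} gives $n>d/(Kp)\ge c_0M(H^2/\eps)^q$.

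\subsection{The Case \texorpdfstring{$k>2$}{k greater than 2}}

Now $q<2$. Let $\ell$ be the least power of two with $K^\ell-1\ge(2cd\ell)^2$, so that $\ell=O(\log 2d)$. We modify the system in three ways.
\begin{itemize}
\item The Wait phase ends on $\End$. Acceptance starts a new \emph{round} in the Write phase. Insurance is available only in the first round.
\item One more initial action lets the controller run a \emph{clock} in place of the verifier. The clock can insure in the same way. It moves to free as soon as the noise departs from the following format for a round, in which blanks may precede any command: $d$ digits and $\End$; a \emph{window} of exactly $d\ell$ time steps, each a blank or a probe; then $\End$, $d$ blocks, and $\End$.
\item The reward is $1$ when free, $\iota$ when insured, and $0$ elsewhere.
\end{itemize}
The clock needs $O(d\ell)$ states, so the total is still $O(d\ell^2)$. For $\zeta\le\min\{1/H,(1-\alpha)/(2K)\}$, set
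\[
\omega=\frac{1-\alpha}{2K}+\frac\zeta2,\qquad p=\frac{1-\alpha-K\zeta}{2}\ge\frac{1-\alpha}4,\qquad\vartheta=\frac{K\zeta}{(K-1)p}\le1 .
\]
The filler symbol has mass zero. Let $E_\bb$ consist of the blank and the probes consistent with $\bb$. Then
\[
P_\circ(E_\bb)=\alpha-\zeta,\qquad P_\bb(E_\bb)=\alpha .
\]
By \eqref{eq:ball}, any admissible law gives the blank probability at most $(1-\omega/\alpha)^{1/q}\le1-\omega/2$. Hence there is a constant $C_1\ge1$, independent of $\zeta$, with two properties. Spelling takes at most $C_1d\ell$ steps. From any point in a round, under any admissible adversary, the expected time until the round ends or the format is violated is at most $C_1d\ell$. Define
\[
a=\frac1{136C_1},\qquad a_1=\frac{a\alpha}{16},\qquad \zeta=\frac{2\eps}{aa_1H^2},\qquad \iota=\frac{aH\zeta}2 ,
\]
so that $\eps=a_1\iota H$. The restrictions on $\zeta$ hold for small $c_0$. Let $d$ be the largest power of two below $c_1M/\log^2M$. The constant $c_1$ is small enough that the states fit in $\cS$ and $C_1d\ell\le a_1H$.

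\textbf{A lower bound under $P_\circ$.} Let the controller spell uniformly at random and never insure. Fix an admissible adversary. Say that it \emph{fails} when it first violates the format or completes a round with $\mathbf Y\ne0$. Given the noise up to that time, the system is free with probability at least $1/4$. In the first case this is due to the clock, and in the second to Lemma~\ref{lem:verify}(b). Represent discounting by independent killing with probability $1/H$ per step. The return is then at least $H/4$ times the probability that failure precedes killing.

Consider a round that starts before failure and killing, and let $\bb$ be the word written in it. By \eqref{eq:ball}, each symbol of the window lies outside $E_\bb$ with conditional probability at least $1-(1-\zeta/\alpha)^{1/q}\ge\zeta/2$. Since $d\ell\zeta\le1$, some symbol does so with probability at least $d\ell\zeta/4$. The first such symbol either violates the format or makes $\mathbf Y$ nonzero.

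If $\mathbf Y\neq0$, then for each $(\xi_0,\dots,\xi_d)$ at most one $\bl$ returns it to zero. By \eqref{eq:ball}, such a return occurs during the rest of the window with probability at most $d\ell\,c(K^\ell-1)^{-1/q}\le1/2$. The three parts of the round (before, during and after the window) are each survived with conditional probability at least $1-a_1$.

The round therefore ends in failure before killing with probability at least $(1-a_1)^3d\ell\zeta/8\ge d\ell\zeta/16$. It ends in killing with probability at most $C_1d\ell/H$. Spelling is survived with probability at least $1/2$. Summing over rounds, and using $H\zeta\le1$,
\begin{equation}\label{eq:null}
V_{P_\circ}(s_0)\ge\frac H8\cdot\frac{\zeta/16}{\zeta/16+C_1/H}\ge aH^2\zeta=2\iota H .
\end{equation}

\textbf{Bounds under $P_\bb$.} Running the clock and insuring earns at least $(1-2a_1)\iota H$. For an upper bound, let the adversary play the honest opening and keep to the format forever. In every round it writes $\bb$, conditions on $E_\bb$ throughout the window, and reads as in Lemma~\ref{lem:verify}(a). This is admissible because $P_\bb(E_\bb)=\alpha$, and the system never becomes free. Hence every policy satisfies
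\begin{equation}\label{eq:alt}
V_{P_\bb}^\pi(s_0)\le\phi_0\,\iota H\le\iota H .
\end{equation}

\textbf{An upper bound under $P_\circ$.} The adversary can behave in the same way under $P_\circ$, except in the window. There it uses density $1/\alpha$ on $E_\bb$, and the constant density $\zeta/(\alpha(1-\alpha+\zeta))\le1/\alpha$ off $E_\bb$. A window symbol then leaves $E_\bb$ with probability $\zeta/\alpha$, and the system is not free before this happens. Hence
\begin{equation}\label{eq:nullup}
V_{P_\circ}^\pi(s_0)\le\iota H+\phi_1H^2\zeta/\alpha .
\end{equation}

\textbf{Conclusion.} By \eqref{eq:null} and \eqref{eq:alt}, the optimal values differ by at least $\iota H>2\eps$. If $\pi$ is $\eps$-optimal for $P_\bb$, then \eqref{eq:alt} forces $\phi_0\ge1-3a_1$, and so $\phi_1\le3a_1$. By \eqref{eq:nullup},
\[
V_{P_\circ}^\pi(s_0)\le\tfrac{11}8\,\iota H<2\iota H-\eps ,
\]
so $\pi$ is not $\eps$-optimal for $P_\circ$. Since $\vartheta=O(\eps/H^2)$, Lemma~\ref{lem:test} gives
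\[
n>\frac{d}{Kp\vartheta^2}\ge c_0\,\frac{M}{\log^2M}\cdot\frac{H^4}{\eps^2}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
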